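\documentclass[12pt,a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimal Perimeter Polygon in a Simplex:\\
\textit{The Approximation Threshold of the Fagnano Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagnano's problem asks for the shortest triangle inscribed in a given triangle. In dimension $n$ it asks for the shortest closed polygon with a vertex on every facet of a simplex. The perimeter of this polygon is also the length of the shortest closed billiard trajectory in the simplex. We determine exactly how well it can be approximated in polynomial time: every factor larger than $\sqrt{2\pi/3}=1.447\ldots$ can be achieved, and achieving any smaller factor is NP-hard. For polygons with at most $k$ vertices, the threshold is $\sqrt{(2\pi/3)(1-k^{-2})}$. In every case a single chord, traversed twice, gives the optimal guarantee. We also show that, unless $\mathrm{P}=\mathrm{NP}$, the length of the shortest closed billiard trajectory has no approximation scheme for acute simplices, and no constant-factor approximation for convex polytopes given by their facets.
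\end{abstract}

\section{Introduction}

The oldest problems on shortest paths were solved by constructions. One reflection solves Heron's problem, and two reflections reduce Fagnano's problem to dropping a perpendicular. It is natural to hope that an equally direct construction survives when the triangle is replaced by a more general figure.

For a simplex a new difficulty appears. Up to reversal, a closed path can visit the three sides of a triangle in only one cyclic order. It can visit the facets of an $n$-dimensional simplex in $n!/2$ orders. Each order gives a convex minimization problem, but the choice between the orders is combinatorial.

This paper measures that difficulty exactly. A chord traversed twice is the simplest inscribed polygon, and semidefinite programming finds one whose perimeter is less than $1.448$ times the minimum. We prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method guarantees the factor $1.447$, however many vertices it uses.

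\section{The Classical Fagnano Problem}

The orthic triangle of a triangle has its vertices at the feet of the three altitudes. The following result dates from 1775; see \cite{CG} for a proof by reflection.

\begin{theorem}[\textbf{Fagnano}]\label{classical}
Among the triangles with one vertex on each side of an acute triangle, the orthic triangle has the least perimeter.
\end{theorem}

This perimeter is twice the area of the given triangle divided by its circumradius. If the given triangle is not acute, the minimizer degenerates to the shortest altitude, traversed twice.

\subsection{Significance for Billiards and Symplectic Geometry}

For a convex body $K\subset\R^n$, let $\xi(K)$ be the least perimeter of a closed polygon that cannot be translated into the interior of $K$. D.~Bezdek and K.~Bezdek \cite{BB} showed that $\xi(K)$ is the length of the shortest closed billiard trajectory in $K$, where at a nonsmooth point the trajectory may reflect in any supporting hyperplane. By Artstein-Avidan and Ostrover \cite{AO}, it is also the Ekeland--Hofer--Zehnder capacity of the product of $K$ with the unit ball.

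For a simplex, $\xi$ is the minimal perimeter in Fagnano's problem (Fact~1 below). If all dihedral angles are acute, the minimizer is an ordinary billiard trajectory with $n+1$ bounces \cite{AB}, as in Theorem~\ref{classical}.

\subsection{From the Triangle to the Simplex}

Our starting point is the paper of Nath and Choudhary \cite{NC}. They solve a Fagnano problem in a nonconvex quadrangle by an explicit construction. They also bound the classical minimum by twice the shortest side, which is the perimeter of a degenerate triangle. We ask how far efficient constructions can be carried, and how much they can gain over degenerate competitors.

In the plane, Alkoumi and Schlenk \cite{AS} gave an algorithm for the shortest closed billiard trajectory. In each fixed dimension, the shortest tour meeting given hyperplanes has an approximation scheme \cite{AFHS}. When the dimension is part of the input, it is NP-hard to compute exactly the width of a simplex \cite{GK}, or the Ekeland--Hofer--Zehnder capacity of a simplex in $\R^{2n}$ \cite{LV}. Both quantities differ from $\xi$, and we know of no earlier hardness result for $\xi$ on simplices.

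The closest work in method concerns quadratic optimization. For maximizing a positive semidefinite form over $\{\pm1\}^N$, Nesterov \cite{Ne} obtained the factor $\pi/2$, and Bri\"et, Regev and Saket \cite{BRS} proved that it is NP-hard to improve. This is essentially the case $k=2$ of our theorem, which is therefore not new. Khot and Naor \cite{KN1,KN2} expressed the threshold for kernel clustering through a Gaussian partition problem, deriving hardness from the Unique Games Conjecture. Their constant $16\pi/27$ for three clusters is the square of our constant for triangles.

We use Nesterov's rounding, functions of degree one on a product space as in \cite{KN1,KN2}, and the subspace reduction of \cite{GRSW,BRS}. What we add is a formulation of Fagnano's problem to which these tools apply, and matching bounds for polygons with any number of vertices. The Unique Games Conjecture is not used.

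\medskip
\textbf{Notation.}
\begin{itemize}
\item A \emph{polygon} $X$ is a finite cyclic sequence of points, its vertices, which may coincide. Its perimeter is $\per(X)$, and $x\in X$ means that $x$ is a vertex. A \emph{$k$-gon} has at most $k$ vertices. Thus a $2$-gon is a segment traversed twice.
\item For a convex body $K$, the number $m_K(X)$ is the least $\mu\ge0$ such that $\mu K$ contains a translate of $X$. It is monotone under inclusion and subadditive under Minkowski addition. By the definition of $\xi$,
\begin{equation}\label{xi}
\frac1{\xi(K)}=\sup_X\frac{m_K(X)}{\per(X)}.
\end{equation}
Polygons of zero perimeter are always excluded from such ratios.
\item A simplex $S\subset\R^n$ has barycentric coordinates $\lambda_0,\dots,\lambda_n$. We put $a_i=-\nabla\lambda_i$. This is the outer normal of the $i$-th facet whose length is the reciprocal of the $i$-th altitude, and $\sum_i a_i=0$. The simplex is \emph{acute} if $\ip{a_i}{a_j}<0$ for all $i\ne j$.
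\item Finite sets and the circle $\R/\Z$ carry the uniform probability measure. We write $\E$ for the mean and $\|\cdot\|$ for the $L^2$ norm. Also, $[R]=\{1,\dots,R\}$ and $\Z_k=\Z/k\Z$.
\end{itemize}

\section{The Fagnano Problem in a Simplex}

We study the following problem.
\begin{quote}
Given a simplex $S\subset\R^n$, find a closed polygon of minimal perimeter that lies in $S$ and has a vertex on each facet of $S$.
\end{quote}
Call a polygon \emph{inscribed} if it lies in $S$ and has a vertex on each facet. One vertex may serve several facets, as it does in an obtuse triangle. Let $p_F(S)$ be the least perimeter of an inscribed polygon. For $k\ge2$, let $p_k(S)$ be the least perimeter of an inscribed $k$-gon. One vertex for each facet is enough, so
\[
p_2(S)\ge p_3(S)\ge\dots\ge p_{n+1}(S)=p_F(S).
\]
We write $p_\infty=p_F$ and read $k^{-2}$ as $0$ when $k=\infty$.

In the computational problem, $n$ is part of the input and $S$ is given by rational vertices. To \emph{approximate} a quantity $p$ \emph{within a factor} $\alpha$ is to output a number in $[p,\alpha p]$.

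\section{Solution of the Approximation Problem}

For $2\le k\le\infty$, put
\[
\alpha_k=\sqrt{\frac{2\pi}{3}\Bigl(1-\frac1{k^2}\Bigr)}.
\]
Thus $\alpha_2=1.253\ldots$, $\alpha_3=1.364\ldots$ and $\alpha_\infty=1.447\ldots$. The main result says that $\alpha_k$ is the exact threshold for $p_k$.

\begin{theorem}\label{main}
Let $\varepsilon>0$.

(A) For $2\le k\le\infty$, the number $p_k(S)$ can be approximated within the factor $\alpha_k+\varepsilon$ in deterministic polynomial time. An inscribed $2$-gon of perimeter at most $(\alpha_k+\varepsilon)p_k(S)$ can be found in randomized polynomial time.

(B) For every integer $k\ge2$, it is NP-hard to distinguish between
\[
p_k(S)\le\sqrt{\frac{12}{1-k^{-2}}}
\qquad\text{and}\qquad
p_F(S)\ge\sqrt{8\pi}-\varepsilon .
\]
Hence, for $2\le k\le\infty$, it is NP-hard to approximate $p_k(S)$ within any constant factor smaller than $\alpha_k$.

In particular, the threshold for $p_F(S)=\xi(S)$ is $\sqrt{2\pi/3}$.
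\end{theorem}

The second theorem treats a smaller and a larger class of billiard tables.

\begin{theorem}\label{second}
(A) There is a constant $\alpha>1$ such that it is NP-hard to approximate $p_F(S)$ within the factor $\alpha$ for acute simplices.

(B) For convex polytopes $K$ given by rational linear inequalities, it is NP-hard to approximate $\xi(K)$ within any constant factor.
\end{theorem}

The two constants in Theorem~\ref{main}(B) have simple sources. The number $12$ is the reciprocal of the variance of a sawtooth function. The number $8\pi$ comes from the Gaussian form of Crofton's formula, together with the fact that a closed curve on a line covers its range twice. The hard instances will be regular simplices stretched along a subspace.

We begin with two elementary facts.

\medskip
\textbf{Fact 1:} For a simplex $S$,
\begin{equation}\label{ratio}
m_S(X)=\sum_{i=0}^n\max_{x\in X}\ip{a_i}{x},
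\qquad
\frac1{p_k(S)}=\max_{X\text{ a $k$-gon}}\frac{m_S(X)}{\per(X)}.
\end{equation}
If $X$ is not a point, a translate of $X/m_S(X)$ is inscribed in $S$, and it is found by solving a linear system. In particular, $p_F(S)=\xi(S)$.

\begin{proof}
Put $c_i=\max_{x\in X}\ip{a_i}{x}$. The inclusion $X+z\subset\mu S$ means that
\[
c_i+\ip{a_i}{z}\le\mu\lambda_i(0)\qquad(0\le i\le n).
\]
Summing gives $\mu\ge\sum_i c_i$. The map $z\mapsto(\ip{a_i}{z})_i$ is a bijection from $\R^n$ onto the hyperplane of vectors with sum zero. So for $\mu=\sum_i c_i$ some $z$ gives equality in all these inequalities. This proves the formula for $m_S$, and shows that $(X+z)/\mu$ is inscribed. Conversely, an inscribed polygon has $c_i=\lambda_i(0)$ for all $i$, so $m_S(X)=1$. The second formula follows, and \eqref{xi} gives $p_F=\xi$.
\end{proof}

\textbf{Fact 2:} Let $K$ be a convex body in a Euclidean space, and let $\Pi$ be the orthogonal projection onto a subspace $H$. For $\rho>0$, put $T=\Pi+\rho^{-1}(I-\Pi)$. Then $m_{TK}(X)=m_K(X)$ for polygons in $H$. If $m_K\le A\cdot\per$ for polygons in $H$, and $m_K\le B\cdot\per$ for all polygons, then
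\[
\xi(TK)\ge(A+\rho B)^{-1}.
\]

\begin{proof}
We have $m_{TK}(X)=m_K(T^{-1}X)$, and $T$ is the identity on $H$. For any $X$, the vertices of $T^{-1}X$ lie in $\Pi X+\rho(I-\Pi)X$. Orthogonal projections do not increase perimeter, so $m_{TK}(X)\le(A+\rho B)\per(X)$. Now use \eqref{xi}.
\end{proof}

The next lemma turns Fagnano's problem into the problem of placing $n+1$ points on a circle. It is a form of the dual action principle used for capacities in \cite{AO,HK}; we give a direct proof. Let $s(t)=\{t\}-\frac12$, where $\{t\}$ is the fractional part of $t$. For $\theta=(\theta_0,\dots,\theta_n)\in(\R/\Z)^{n+1}$, put
\[
P_\theta(t)=\sum_i s(t-\theta_i)\,a_i,
\qquad t_{ij}=\{\theta_i-\theta_j\}.
\]

\begin{lemma}\label{formula}
With both maxima taken over those $\theta$ whose entries take at most $k$ distinct values,
\begin{equation}\label{circle}
\frac1{p_k(S)^2}=\max_\theta\|P_\theta\|^2
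=\max_\theta\sum_{i<j}\bigl(-\ip{a_i}{a_j}\bigr)\,t_{ij}(1-t_{ij}).
\end{equation}
\end{lemma}

\begin{proof}
For a Lipschitz curve $\gamma:\R/\Z\to\R^n$, integration by parts gives
\[
\int_0^1s(t-\theta_i)\gamma'(t)\,dt=\gamma(\theta_i)-\int_0^1\gamma(t)\,dt.
\]
Since $\sum_i a_i=0$, it follows that
\begin{equation}\label{parts}
\sum_i\ip{a_i}{\gamma(\theta_i)}=\int_0^1\ip{P_\theta(t)}{\gamma'(t)}\,dt.
\end{equation}

Let $\gamma$ traverse a $k$-gon $X$ at constant speed $\per(X)$. Let $\theta_i$ be the time of a vertex that maximizes $\ip{a_i}{\cdot}$. Then \eqref{ratio} and \eqref{parts} give $m_S(X)\le\|P_\theta\|\,\per(X)$.

Conversely, let $\theta$ take at most $k$ values, with $\|P_\theta\|>0$. Between consecutive values $P_\theta$ is constant, because its derivative is $\sum_i a_i=0$. Its mean is zero. Hence $\gamma(t)=\int_0^tP_\theta$ traces a $k$-gon $X$ with $\per(X)\le\|P_\theta\|$, and \eqref{parts} gives $m_S(X)\ge\|P_\theta\|^2$. With Fact~1, this proves the first equality.

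The second equality follows from $\sum_i a_i=0$ and the identity
\[
\int_0^1s(t-\theta_i)s(t-\theta_j)\,dt=\frac1{12}-\frac12t_{ij}(1-t_{ij}).\qedhere
\]
\end{proof}

For a triangle of area $\Delta$, the values of $P_\theta$ are vertices of a similar triangle, scaled by $1/(2\Delta)$. The number $\|P_\theta\|^2$ is their weighted variance, and the largest such variance is the squared radius of the smallest enclosing disc. So \eqref{circle} recovers the classical perimeter for both acute and obtuse triangles.

Now define
\[
Q(S)=\max\Bigl\{\sum_{i,j}\ip{a_i}{a_j}\ip{u_i}{u_j}\;:\;u_0,\dots,u_n\text{ are unit vectors in }\R^{n+1}\Bigr\}.
\]
This is the value of a semidefinite program.

\begin{lemma}\label{bounds}
For every simplex $S$ and $2\le k\le\infty$,
\[
\sqrt{\frac{12}{(1-k^{-2})\,Q(S)}}\le p_k(S)\le p_2(S)\le\sqrt{\frac{8\pi}{Q(S)}}.
\]
\end{lemma}

\begin{proof}
Let the values of $\theta$ cut the circle into at most $k$ arcs, of lengths $t_1,t_2,\dots$. Let $s_i$ be the step function obtained by averaging $s(\cdot-\theta_i)$ over each arc. On each arc $s(\cdot-\theta_i)$ is affine with slope $1$. Therefore, for every $i$,
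\[
\|s_i\|^2=\frac1{12}\Bigl(1-\sum_jt_j^3\Bigr)\le\frac{1-k^{-2}}{12}.
\]
Since $P_\theta$ is constant on each arc, $P_\theta=\sum_i s_ia_i$. The $s_i$ have equal norms and span a space of dimension at most $n+1$, so
\[
\|P_\theta\|^2=\sum_{i,j}\ip{a_i}{a_j}\ip{s_i}{s_j}\le\frac{1-k^{-2}}{12}\,Q(S).
\]
Lemma~\ref{formula} now gives the lower bound.

For the upper bound we use Nesterov's rounding \cite{Ne}. Given unit vectors $u_i$, take a standard Gaussian vector $g$ and put $z=\sum_i\operatorname{sign}(\ip{u_i}{g})\,a_i$. Then
\begin{equation}\label{round}
\E|z|^2=\frac2\pi\sum_{i,j}\ip{a_i}{a_j}\arcsin\ip{u_i}{u_j}
\ge\frac2\pi\sum_{i,j}\ip{a_i}{a_j}\ip{u_i}{u_j}.
\end{equation}
The inequality holds because $\arcsin x-x$ has nonnegative Taylor coefficients, and entrywise products of positive semidefinite matrices are positive semidefinite. The $2$-gon $X=(0,z)$ has perimeter $2|z|$, and
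\[
m_S(X)=\frac12\sum_i|\ip{a_i}{z}|\ge\frac12|z|^2.
\]
If $z\neq0$, Fact~1 turns $X$ into an inscribed $2$-gon of perimeter at most $4/|z|$. For optimal $u_i$, some outcome has $|z|^2\ge2Q(S)/\pi$. This gives the upper bound.
\end{proof}

For the hardness results we need one theorem from complexity theory. A \emph{label cover instance} consists of a regular graph $(V,E)$ and a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\Lambda:V\to[R]$ \emph{satisfies} the edge $e=uv$ if $\pi_{e,u}(\Lambda(u))=\pi_{e,v}(\Lambda(v))$. The following result is due to Guruswami, Raghavendra, Saket and Wu \cite{GRSW}. We state it in the form used in \cite[Section~2]{BRS}.

\begin{theorem}[\textbf{Smooth label cover}]\label{slc}
For every $\zeta>0$ there is an integer $d$ with the following property. For every $\kappa>0$ there are integers $R,R'$ for which it is NP-hard to distinguish between
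\begin{description}
\item[YES:] some labeling satisfies every edge;
\item[NO:] every labeling satisfies at most $\zeta|E|$ edges.
\end{description}
This holds for instances such that:
\begin{enumerate}
\item[(i)] every fiber of every map $\pi_{e,v}$ has at most $d$ elements;
\item[(ii)] for each vertex $v$ and labels $\ell\ne\ell'$, at most a fraction $\kappa$ of the edges $e$ at $v$ have $\pi_{e,v}(\ell)=\pi_{e,v}(\ell')$;
\item[(iii)] every set $V_0\subset V$ spans at least $\frac12(|V_0|/|V|)^2|E|$ edges.
\end{enumerate}
\end{theorem}

Fix an instance and an integer $k\ge2$, and let $\Omega=V\times\Z_k^R$. Let $H\subset L^2(\Omega)$ be the space of all functions
\[
F(v,x)=\sum_{\ell=1}^Rf_{v,\ell}(x_\ell),
\]
where each $f_{v,\ell}:\Z_k\to\R$ has mean zero and
\begin{equation}\label{constraint}
\sum_{\ell:\,\pi_{e,u}(\ell)=j}f_{u,\ell}=\sum_{\ell:\,\pi_{e,v}(\ell)=j}f_{v,\ell}
\qquad(e=uv\in E,\ j\in[R']).
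\end{equation}
For fixed $v$ the summands of $F$ are orthogonal, so $F$ determines them linearly. Put
\[
b_v(F)=\max_\ell\|f_{v,\ell}\|,
\qquad
\sigma_v(F)=\Bigl(\sum_\ell\|f_{v,\ell}\|^2\Bigr)^{1/2}.
\]
Then $\E F=0$ and $\|F\|^2=\E_v\,\sigma_v(F)^2$.

The next lemma says that for a NO instance the summands of $F$ are small. Its proof is the decoding argument of \cite{GRSW,BRS}, with functions in place of scalar coefficients.

\begin{lemma}\label{decode}
For every $\delta\in(0,1)$, the parameters $\zeta$ and $\kappa$ in Theorem~\ref{slc} can be chosen so that every NO instance satisfies
\begin{equation}\label{spread}
\E_v\,b_v(F)\le\delta\|F\|\qquad\text{for all }F\in H.
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta=\delta/4$ and $\zeta=\beta^{12}/5$. This fixes $d$. Then put $J=16d^2/\beta^4$ and $\kappa=4\beta^4/J^2$.

Suppose that $\|F\|=1$ and $\E_vb_v>4\beta$. Let $V_0$ consist of the vertices with $b_v\ge\beta$ and $\sigma_v\le1/\beta$. The vertices with $b_v<\beta$ contribute at most $\beta$ to $\E_vb_v$. So do those with $\sigma_v>1/\beta$, since for them $b_v\le\sigma_v\le\beta\sigma_v^2$. Hence $V_0$ contributes at least $2\beta$, and the Cauchy--Schwarz inequality gives $|V_0|\ge4\beta^2|V|$. By (iii), $V_0$ spans at least $8\beta^4|E|$ edges.

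For $v\in V_0$, put
\[
A_v=\{\ell:\|f_{v,\ell}\|\ge\beta/(4d)\},
\qquad
B_v=\{\ell:\|f_{v,\ell}\|\ge\beta/2\}.
\]
Then $|A_v|\le J$ and $1\le|B_v|\le4/\beta^4$. Call an edge $e$ spanned by $V_0$ \emph{good} if $\pi_{e,v}$ is injective on $A_v$ for both endpoints $v$. By (ii), the number of edges spanned by $V_0$ that are not good is at most
\[
\sum_{v\in V_0}\tfrac12J^2\kappa\deg(v)\le4\beta^4|E|.
\]
So at least $4\beta^4|E|$ edges are good.

Let $e=uv$ be good. Choose $\ell$ with $\|f_{u,\ell}\|\ge\beta$, and consider \eqref{constraint} for $j=\pi_{e,u}(\ell)$. The other labels on the left lie outside $A_u$, so by (i) the left side has norm at least $3\beta/4$. On the right, the labels outside $A_v$ contribute at most $\beta/4$, and at most one label lies in $A_v$. Such a label $\ell'$ must therefore exist, and $\|f_{v,\ell'}\|\ge\beta/2$. Thus the labels $\ell\in B_u$ and $\ell'\in B_v$ satisfy $e$.

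Give each $v\in V_0$ an independent uniform label from $B_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\beta^8/16$. So some labeling satisfies at least $\beta^{12}|E|/4>\zeta|E|$ edges, and the instance is not a NO instance.
\end{proof}

The last lemma is the main estimate. It holds uniformly in the number of vertices of the polygon.

\begin{lemma}\label{gauss}
Suppose that \eqref{spread} holds. Then for every polygon $X$ in $H$ and every integer $r\ge2$,
\[
\E_{\omega\in\Omega}\max_{F\in X}F(\omega)
\le\Bigl(\frac1{\sqrt{8\pi}}+\frac1{\sqrt r}+r\bigl(\log r+\sqrt k\bigr)\delta^{1/3}\Bigr)\per(X).
\]
\end{lemma}

\begin{proof}
Functions in $H$ have mean zero, so neither side changes when $X$ is translated in $H$. After translating and scaling, we may assume that $X$ is traced at unit speed by a curve $\gamma:\R/\Z\to H$ with $\gamma(0)=0$.

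We first pass to $r$ vertices. Put $F_j=\gamma(j/r)$ for $j\in\Z_r$. Then $\|F_j\|\le1$ and $\sum_j\|F_{j+1}-F_j\|\le1$. For $j/r\le t\le(j+1)/r$, the Cauchy--Schwarz inequality gives
\[
\gamma(t)(\omega)-F_j(\omega)\le r^{-1/2}\Bigl(\int_0^1\gamma'(u)(\omega)^2\,du\Bigr)^{1/2}.
\]
The integral has mean $1$ over $\omega$. Hence
\begin{equation}\label{step1}
\E_\omega\max_{F\in X}F(\omega)\le\E_\omega\max_jF_j(\omega)+r^{-1/2}.
\end{equation}

Next we fix $v$ and compare with a Gaussian vector by Lindeberg's method. Write $f^j_{v,\ell}$ for the summands of $F_j$. For uniform $x\in\Z_k^R$, the vector $(F_j(v,x))_j\in\R^r$ is the sum of the independent centered vectors $Z_\ell=(f^j_{v,\ell}(x_\ell))_j$. Let $Z'_\ell$ be independent centered Gaussian vectors with the same covariances, and let $G=\sum_\ell Z'_\ell$. Put
\[
\tau_v=\Bigl(\sum_{j,\ell}\|f^j_{v,\ell}\|^3\Bigr)^{1/3}.
\]
We claim that
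\begin{equation}\label{step2}
\E_x\max_jF_j(v,x)\le\E\max_jG_j+\bigl(\log r+\sqrt k\bigr)\tau_v.
\end{equation}
This is clear if $\tau_v=0$. Otherwise let $\psi(z)=\tau_v\log\sum_je^{z_j/\tau_v}$, so that
\[
\max_jz_j\le\psi(z)\le\max_jz_j+\tau_v\log r.
\]
The third derivative of $\psi$ in a direction $w$ is $\tau_v^{-2}$ times the third central moment of the numbers $w_j$, taken with weights proportional to $e^{z_j/\tau_v}$. Its absolute value is thus at most $2\tau_v^{-2}\max_j|w_j|^3$.

Replace the $Z_\ell$ by the $Z'_\ell$ one at a time, and expand $\psi$ to second order. The terms of order at most two cancel in expectation. A function $f$ on $\Z_k$ has $\E|f|^3\le\sqrt k\,\|f\|^3$, and a centered Gaussian variable of variance $\|f\|^2$ has third absolute moment at most $2\|f\|^3$. The total change in $\E\psi$ is therefore at most
\[
\frac{\sqrt k+2}{3\tau_v^2}\sum_{j,\ell}\|f^j_{v,\ell}\|^3\le\sqrt k\,\tau_v.
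\]
This proves \eqref{step2}.

We now bound the Gaussian maximum. The vectors $G$ and $-G$ have the same law, and a cyclic sequence of real numbers covers its range at least twice. The variable $G_{j+1}-G_j$ has standard deviation $\sigma_v(F_{j+1}-F_j)$. Consequently,
\begin{align}
\E\max_jG_j&=\frac12\,\E\Bigl(\max_jG_j-\min_jG_j\Bigr)\notag\\
&\le\frac14\sum_j\E|G_{j+1}-G_j|
=\frac1{\sqrt{8\pi}}\sum_j\sigma_v(F_{j+1}-F_j).\label{step3}
\end{align}
Since $\E_v\sigma_v(F)\le\|F\|$, the mean of the right side over $v$ is at most $1/\sqrt{8\pi}$.

Finally, $\tau_v\le\sum_jb_v(F_j)^{1/3}\sigma_v(F_j)^{2/3}$. H\"older's inequality and \eqref{spread} give $\E_v\tau_v\le r\delta^{1/3}$. Average \eqref{step2} and \eqref{step3} over $v$, and insert the result into \eqref{step1}.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{main}]
We start with part (A). Fix a small $\eta>0$. Semidefinite programming finds, in polynomial time, unit vectors $u_i$ whose value $Q'$ is at least $(1-\eta)Q(S)$. By Lemma~\ref{bounds},
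\[
p_k(S)\le\sqrt{8\pi/Q'}\le(1-\eta)^{-1/2}\alpha_k\,p_k(S).
\]
This gives the deterministic approximation.

The random vector $z$ in \eqref{round} always satisfies $|z|^2\le Q(S)$, and $\E|z|^2\ge\frac2\pi(1-\eta)Q(S)$. So $|z|^2\ge\frac2\pi(1-2\eta)Q(S)$ with probability at least $2\eta/\pi$, and repeated trials find such a $z$ with high probability. The inscribed $2$-gon obtained from it has perimeter at most
\[
4/|z|\le(1-2\eta)^{-1/2}\alpha_k\,p_k(S).
\]
This proves (A).

\medskip
For part (B), choose a rational $\eta>0$ with $(1/\sqrt{8\pi}+3\eta)^{-1}\ge\sqrt{8\pi}-\varepsilon$. Choose $r$ with $r^{-1/2}\le\eta$, and then $\delta$ with $r(\log r+\sqrt k)\delta^{1/3}\le\eta$. Take a label cover instance with the parameters of Lemma~\ref{decode}. Since $R$ is a constant, $M=|\Omega|$ is $O(|V|)$.

Regard functions on $\Omega$ as functions on $\Omega'=\Omega\times[M]$ that ignore the last coordinate. The only purpose of this step is to make $|\Omega'|=M^2$ a square. Let $U\supset H$ be the space of functions of mean zero in $L^2(\Omega')$, and let
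\[
S_0=\{F\in U:\ F(\omega)\le1\text{ for all }\omega\in\Omega'\}.
\]
This is a regular simplex with barycentric coordinates $(1-F(\omega))/M^2$. By Fact~1,
\begin{equation}\label{mS0}
m_{S_0}(X)=\E_\omega\max_{F\in X}F(\omega)\le\per(X)
\end{equation}
for every polygon $X$ in $U$. To see the inequality, translate one vertex to $0$ and bound the maximum by the sum of the absolute values of the edges at $\omega$.

Let $T$ be the map of Fact~2 for $H\subset U$ and $\rho=\eta$. The reduction outputs
\[
S=TS_0 .
\]
The space $H$ is defined by integer linear conditions, so $T$ is rational and is computable in polynomial time. To obtain standard coordinates, apply the reflection of $\R^{M^2}$ that exchanges the rational unit vector $(1,\dots,1)/M$ with the last basis vector, and then divide by $M$. This is a rational isometry from $U$ onto $\R^{M^2-1}$. Thus $S$ is a simplex with rational vertices, computed in polynomial time.

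\begin{description}
\item[Case 1] Suppose that a labeling $\Lambda$ satisfies every edge.

Define $\varphi:\Z_k\to\R$ by
\[
\varphi(j)=\frac{k^2-1}{12}-\frac{j(k-j)}2\qquad(0\le j\le k).
\]
It has mean zero and maximum $(k^2-1)/12$. For $0\le j<k$ we have $\varphi(j+1)-\varphi(j)=j-\frac{k-1}2$, and these differences have mean square $(k^2-1)/12$.

For $j\in\Z_k$, put $F_j(v,x)=\varphi(x_{\Lambda(v)}-j)$. Then $F_j\in H$. Indeed, for each edge both sides of \eqref{constraint} equal $\varphi(\cdot-j)$ at the common image of the two labels, and both vanish at the other elements of $[R']$.

Let $X=(F_0,\dots,F_{k-1})$. At every point $\omega$, the numbers $F_j(\omega)$ run through all values of $\varphi$. By Fact~2 and \eqref{mS0},
\[
m_S(X)=\frac{k^2-1}{12},
\qquad
\per(X)=k\sqrt{\frac{k^2-1}{12}}.
\]
Fact~1 gives $p_k(S)\le\sqrt{12/(1-k^{-2})}$.

\item[Case 2] Suppose that the instance is a NO instance.

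By Lemmas~\ref{decode} and~\ref{gauss}, every polygon $X$ in $H$ satisfies
\[
m_{S_0}(X)\le\bigl(1/\sqrt{8\pi}+2\eta\bigr)\per(X).
\]
By \eqref{mS0}, we may take $B=1$ in Fact~2. Hence
\[
p_F(S)=\xi(S)\ge\bigl(1/\sqrt{8\pi}+3\eta\bigr)^{-1}\ge\sqrt{8\pi}-\varepsilon.
\]
\end{description}

By Theorem~\ref{slc}, it is NP-hard to distinguish the two cases. Since $p_F\le p_k$, the gap applies to both $p_k$ and $p_F$, and its ratio tends to $\alpha_k$ as $\varepsilon\to0$. This settles finite $k$. As $\alpha_k\to\alpha_\infty$, taking $k$ large settles $k=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
For part (A) we use Petrank's theorem \cite{Pe}: for some constant $c>0$, it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $c$ of the edges monochromatic. We may take $c$ rational.

Given a graph with $q$ edges, add for each edge a new vertex joined to its two endpoints. The new graph has $N$ vertices, say, and its edges form $q$ edge-disjoint triangles. Put $\eta=c^2/(100N^2)$. Give weight $1+\eta$ to these edges and weight $\eta$ to all other pairs of vertices.

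The weighted Laplacian is positive semidefinite, and its kernel consists of the constant vectors. So it is the Gram matrix of $N$ vectors $a_i$ that span $\R^{N-1}$ and sum to zero; this is Fiedler's correspondence between graphs and simplices \cite{Fi}. In polynomial time, round these vectors to rational ones, keeping their sum zero and changing each Gram entry by less than $\eta/2$. The new Gram matrix is again a Laplacian with positive weights. Hence
\[
S=\{x:\ip{a_i}{x}\le1/N\text{ for all }i\}
\]
is an acute simplex with $-\nabla\lambda_i=a_i$.

For a placement $\theta$, the vertices of the triangle on an edge $e$ cut the circle into arcs $t_1,t_2,t_3\ge0$. Put $D_e=(\sum_i(t_i-\frac13)^2)^{1/2}$. Then $\sum_it_i(1-t_i)=\frac23-D_e^2$. So the sum in \eqref{circle} equals $\sum_e(\frac23-D_e^2)$ plus an error between $0$ and $\eta N^2\le c^2q/100$.

If the graph is $3$-colorable, extend the coloring to the new vertices and place the colors at $0,\frac13,\frac23$. All $D_e$ vanish, so $p_F(S)^{-2}\ge2q/3$.

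In the other case, take any $\theta$ and color the vertices by cutting the circle into three equal arcs at a uniformly random position. The endpoints of $e$ are at circular distance at least $\min_it_i$. So $e$ is monochromatic with probability at most $1-3\min_it_i\le3D_e$. It follows that $\E_eD_e\ge c/3$ and $\E_eD_e^2\ge c^2/9$. Therefore
\[
p_F(S)^{-2}\le q\Bigl(\frac23-\frac{c^2}9+\frac{c^2}{100}\Bigr)\le q\Bigl(\frac23-\frac{c^2}{10}\Bigr).
\]
This proves (A).

\medskip
For part (B), fix a rational $\delta\in(0,1)$, and take a label cover instance with the parameters of Lemma~\ref{decode}. Put $k=2$ and $\nu=|V|$. A function of mean zero on $\Z_2$ is determined by its value at $0$. So $H$ may be viewed as a rational subspace of $\R^{V\times[R]}$, with coordinates $y_{v,\ell}=f_{v,\ell}(0)$ and Euclidean norm $|y|=\sqrt\nu\,\|F\|$. Let
\[
K_0=\Bigl\{(y,z):\ |y_{v,\ell}|\le z_v\text{ for all }v,\ell,\quad\sum_vz_v=\nu\Bigr\}.
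\]
After eliminating one coordinate $z_v$, this is a full-dimensional polytope given by $2\nu R$ inequalities. It contains the ball of radius $\nu^{-1/2}$ about the point $y=0$, $z=(1,\dots,1)$. Hence $m_{K_0}(X)\le\frac12\sqrt\nu\,\per(X)$ for every polygon $X$.

Identify $H$ with $H\times\{0\}$. For a segment $Y$ from $0$ to $(y,0)$, the definition of $K_0$ gives
\begin{equation}\label{segment}
m_{K_0}(Y)=\tfrac12\,\E_v\max_\ell|y_{v,\ell}|.
\end{equation}
Let $K=TK_0$, where $T$ is the map of Fact~2 with $\rho=\delta/\nu$.

For a YES instance with labeling $\Lambda$, put $y_{v,\ell}=1$ if $\ell=\Lambda(v)$, and $y_{v,\ell}=0$ otherwise. Then $y\in H$. The $2$-gon $(0,y)$ has perimeter $2\sqrt\nu$ and $m_K=\frac12$. Hence $\xi(K)\le4\sqrt\nu$.

For a NO instance, note that every polygon lies in a translate of the Minkowski sum of its edges. So \eqref{segment} and \eqref{spread} give $m_{K_0}(X)\le\frac{\delta}{2\sqrt\nu}\per(X)$ for polygons in $H$. Fact~2 then gives $\xi(K)\ge\sqrt\nu/\delta$. The ratio of the two bounds is $1/(4\delta)$, and $\delta$ is arbitrarily small.
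\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, the construction of the orthic triangle has no polynomial-time analogue in higher dimensions, even under Fagnano's hypothesis of acute angles. For general simplices, a doubled chord already has the best possible worst-case guarantee.

\begin{remark}
For acute simplices, Theorems~\ref{main} and~\ref{second} place the threshold in the interval $(1,\sqrt{2\pi/3}\,]$, and we do not determine it. By \eqref{circle}, finding it amounts to finding the threshold for maximizing $\sum_{i<j}w_{ij}t_{ij}(1-t_{ij})$ with positive weights $w_{ij}$, a circular analogue of the maximum cut problem.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} A. Akopyan and A. Balitskiy. Billiards in convex bodies with acute angles. \emph{Israel J. Math.} 216 (2016). arXiv:1506.06014.

\bibitem{AS} N. Alkoumi and F. Schlenk. Shortest closed billiard orbits on convex tables. \emph{Manuscripta Math.} 147 (2015). arXiv:1408.5255.

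\bibitem{AFHS} A. Antoniadis, K. Fleszar, R. Hoeksma and K. Schewior. A PTAS for Euclidean TSP with hyperplane neighborhoods. \emph{Proc. SODA} (2019). arXiv:1804.03953.

\bibitem{AO} S. Artstein-Avidan and Y. Ostrover. Bounds for Minkowski billiard trajectories in convex bodies. \emph{Int. Math. Res. Not.} (2014). arXiv:1111.2353.

\bibitem{BB} D. Bezdek and K. Bezdek. Shortest billiard trajectories. \emph{Geom. Dedicata} 141 (2009). arXiv:1110.4324.

\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13 (2017).

\bibitem{CG} H. S. M. Coxeter and S. L. Greitzer. \emph{Geometry Revisited}. Mathematical Association of America, 1967.

\bibitem{Fi} M. Fiedler. \emph{Matrices and Graphs in Geometry}. Cambridge University Press, 2011.

\bibitem{GK} P. Gritzmann and V. Klee. Computational complexity of inner and outer $j$-radii of polytopes in finite-dimensional normed spaces. \emph{Math. Programming} 59 (1993).

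\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12 (2016).

\bibitem{HK} P. Haim-Kislev. On the symplectic size of convex polytopes. \emph{Geom. Funct. Anal.} 29 (2019).

\bibitem{KN1} S. Khot and A. Naor. Approximate kernel clustering. \emph{Mathematika} 55 (2009).

\bibitem{KN2} S. Khot and A. Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. \emph{Random Structures Algorithms} 42 (2013).

\bibitem{LV} K. Leipold and F. Vallentin. Computing the EHZ capacity is NP-hard. \emph{Proc. Amer. Math. Soc. Ser. B} 11 (2024).

\bibitem{NC} T. Nath and M. Choudhary. Minimal perimeter triangle in nonconvex quadrangle: generalized Fagnano problem. arXiv:2601.11552 (2026).

\bibitem{Ne} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9 (1998).

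\bibitem{Pe} E. Petrank. The hardness of approximation: gap location. \emph{Comput. Complexity} 4 (1994).

\end{thebibliography}

\end{document}
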